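# A Wider Class of Multiple Decision Functions Controlling the FDR, with Sharp Limits on Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña, Habiger and Wu proved that a step-up rule with test-specific sizes controls the false discovery rate (FDR) at level $q$ under a balance condition. When false null hypotheses are few, that condition forces the sizes to be almost equal. Without it, we prove that the same rule satisfies
$$\mathrm{FDR}\le q\{\rho+\min(b\gamma,\,12b\sqrt\gamma,\,6\sqrt b)\}.$$
Here $\rho\le1$ and $b$ are the largest shares of the total size held by all true nulls and by a single true null, and $\gamma$ is about $q(M_1+2)$ when $M_1$ nulls are false. The excess term has the best possible order in all its parameters. It follows that the uncorrected rule keeps the level $q$ for weights that vary by a factor of order $\max\{1/q,\sqrt{M_1/q}\}$, provided $M_1\ge1$. This order is also optimal, and the largest factor that is safe for every $M_1\ge1$ is asymptotic to $4/(3q)$ as $q\to0$.

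**Keywords and Phrases:** compound $p$-values; false discovery rate; multiple decision size function; step-up procedure; weighted multiple testing.

## 1. Introduction

When thousands of hypotheses are tested together, as in a genomic study, the individual tests seldom have the same power. It is then sensible to give them different sizes, and to let the allocation change with the overall threshold. Peña, Habiger and Wu [10] attach a step-up multiple decision function (MDF) to every such allocation. Their Theorem 3.2 states that this MDF controls the FDR if no true null receives more than $M/M_0$ times the average size, where $M_0$ of the $M$ nulls are true. With ten false nulls among $10{,}000$, the permitted excess over the average is about $0.1\%$.

The condition cannot simply be deleted. Roquain and van de Wiel [11], who studied the same rule under the name *multi-weighted step-up procedure*, gave a counterexample. They, and later Döhler, Durand and Roquain [5], restored control by shrinking the thresholds, by factors that do not tend to one as $M$ grows. For the uncorrected rule, the best general result known to us is due to Barber and Samworth [3]: the FDR is at most $1.93q$, and it can reach $7q/6$.

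This leaves a practical question. How unequal may the sizes be before the uncorrected rule loses the level $q$, and how large can the loss then be?

We answer both parts up to absolute constants, and the first part with the exact constant when $qM_1$ is small. The loss depends on the number of *false* nulls, and at worst through its square root. Meanwhile the size spent on the false nulls creates a reserve that grows linearly in their number. In the example above, with $q=0.05$, the weights may vary by a factor of $31$ with no correction at all.

## 2. Mathematical Setting

Let $\mathcal M=\{1,\dots,M\}$. Under the probability measure $\mathbf P$, it splits into the set $\mathcal M_0$ of true nulls and the set $\mathcal M_1$ of false nulls, with cardinalities $M_0$ and $M_1$. The $m$th test of size $\alpha$ is $\delta_m(\alpha)=I\{P_m\le\alpha\}$, where $P_m\in(0,1]$. This is the content of conditions (D1) and (D2) of [10], whose labels we keep. We assume the following.

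- **(D3)** The $P_m$, $m\in\mathcal M_0$, are mutually independent, and together they are independent of $(P_m:m\in\mathcal M_1)$.
- **(D4′)** $\mathbf P\{P_m\le\alpha\}\le\alpha$ for all $m\in\mathcal M_0$ and $\alpha\in[0,1]$.

The FDR theorem in [10] requires equality in (D4′). A *size function* is a family $\mathbf A=(A_m:m\in\mathcal M)$ of maps of $[0,1]$ with the following properties.

- **(A1)** $A_m(0)=0$ and $A_m(1)=1$.
- **(A2)** $A_m$ is continuous and strictly increasing.

Put $A_\bullet=\sum_mA_m$ and fix $q\in(0,1)$. The MDF under study is
$$\delta^*(q)=\big(\delta_m(A_m(\alpha^*)):m\in\mathcal M\big),\qquad 
\alpha^*=\sup\Big\{\alpha:\ A_\bullet(\alpha)\le q\sum_m\delta_m(A_m(\alpha))\Big\}. \tag{2.1}$$
Condition (A3) of [10], $\prod_m[1-A_m(\alpha)]\ge1-\alpha$, can always be met by reparametrizing $\alpha$, which leaves $\delta^*(q)$ unchanged. The balance condition, which we do **not** assume, is

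- **(A4)** $M_0\max_{m\in\mathcal M_0}A_m(\alpha)\le A_\bullet(\alpha)$ for all $\alpha\in[0,1]$.

Only finitely many values of $\alpha$ matter. For $k=0,\dots,M$, let $\tau_k$ solve $A_\bullet(\tau_k)=qk$. Define the *thresholds*, the *shares* (for $k\ge1$) and the *entry times* by
$$a_m(k)=A_m(\tau_k),\qquad w_m(k)=\frac{a_m(k)}{qk},\qquad X_m=\min\{k:P_m\le a_m(k)\},$$
with $\min\emptyset=\infty$. The shares sum to one for each $k$, and $Mw_m(k)$ is the usual weight. Let
$$S(k)=\sum_{m\in\mathcal M}I\{X_m\le k\},\qquad V(k)=\sum_{m\in\mathcal M_0}I\{X_m\le k\},\qquad R=\max\{k\le M:S(k)\ge k\}.$$
Maximality gives $S(R)=R$, so $\tau_R$ belongs to the set in (2.1). If any $\alpha$ in that set produces $k$ rejections, then $\alpha\le\tau_k$, hence $S(k)\ge k$ and $k\le R$. Thus $\alpha^*=\tau_R$, and
$$\mathrm{FDP}=V(R)/R\quad(0/0=0),\qquad \mathrm{FDR}=E(\mathrm{FDP}).$$

Our bounds involve three numbers:
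$$\rho=\max_k\sum_{m\in\mathcal M_0}w_m(k),\qquad b=\max_k\max_{m\in\mathcal M_0}w_m(k),\qquad \gamma=\gamma(M_1),$$
where
$$\gamma(n)=\frac{q(n+1)}{1-q}+\frac{q}{(1-q)^2}.$$
We suppose $M_0\ge1$, since otherwise the FDR is zero. We write $L=q(M_1+2)$ and $\psi(x)=\min(x,\sqrt x)$, and note that
$$L\le\gamma\le L/(1-q)^2. \tag{2.2}$$

## 3. Main Theorems and the Wider Class of MDFs

This section states three theorems and discusses their meaning. The proofs follow in Section 4.

**Theorem 3.1.** *Under (D3), (D4′), (A1) and (A2), the MDF $\delta^*(q)$ satisfies*
$$\mathrm{FDR}\le q\,\min\big\{bM_0,\ \ \rho+b\gamma,\ \ \rho+12b\sqrt\gamma,\ \ \rho+6\sqrt b\big\}. \tag{3.1}$$
*Moreover, $\mathrm{FDR}\le q$ whenever*
$$bM_0\le1\qquad\text{or}\qquad 1-\rho\ \ge\ \min\big\{b\gamma/2,\ 12b\sqrt\gamma,\ 6\sqrt b\big\}. \tag{A4$^*$}$$

The bound $qbM_0$ is known [10, 5], and the other three are new. Since (A4) implies $bM_0\le1$, the theorem contains Theorem 3.2 of [10]. For a model $\mathcal P$ obeying (D3) and (D4′), the FDR-controlling class of [10] therefore widens to
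$$\{\delta^*(q):\ \mathbf A\text{ satisfies (A1), (A2), and (A4}^*)\text{ for every }\mathbf P\in\mathcal P\}.$$

The quantity $1-\rho$ is the smallest total share held by the false nulls. For weights of order one it has order $M_1/M$. The minimum in (A4$^*$) has order at most $\psi(\gamma)/M$.

None of the three new terms can be improved in order.

**Theorem 3.2.** *Let $q\le1/4$, let $n_1\ge0$ be an integer, and let $\beta\in(0,1]$. Let $\mathcal E$ be the supremum of $\mathrm{FDR}/q-1$ over all $M$, all size functions whose shares are at most $\beta$, and all $\mathbf P$ satisfying (D3) and (D4′) with $M_1\le n_1$. There is an absolute constant $c>0$ such that*
$$c\,\Psi\le\mathcal E\le12\,\Psi,\qquad \Psi=\min\big\{\beta\gamma(n_1),\ \beta\sqrt{\gamma(n_1)},\ \sqrt\beta\big\}.$$

In particular, with no restriction on the number of false nulls, the worst relative excess has exact order $\sqrt\beta$. An inflation by a constant factor, as in [3], requires a single test to hold a constant fraction of the total size.

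The last theorem concerns a quantity that can be computed from $\mathbf A$ and $q$. Call
$$\max_{m,k}w_m(k)\big/\min_{m,k}w_m(k)$$
the *spread* of $\mathbf A$. For $n_1\ge1$, let $r^*(q,n_1)$ be the supremum of those $r$ for which $\mathrm{FDR}\le q$ for all $M$, all size functions of spread at most $r$, and all $\mathbf P$ satisfying (D3) and (D4′) with $M_1=n_1$.

**Theorem 3.3.** *Write $\gamma=\gamma(n_1)$.*

*(i) For every $q\in(0,1)$, $\ r^*(q,n_1)\ge\max\{2n_1/\gamma,\ n_1/(12\sqrt\gamma)\}$.*

*(ii) For $q\le1/4$, the ratio of $r^*(q,n_1)$ to $\max\{1/q,\sqrt{n_1/q}\}$ lies between two positive absolute constants.*

*(iii) As $\gamma\to0$, $\ r^*(q,n_1)\sim4n_1/\gamma$. As $q\to0$, $\ \inf_{n_1\ge1}r^*(q,n_1)\sim4/(3q)$.*

Condition (A4) guarantees no spread above $1$ uniformly in $M$. At $q=0.05$, part (i) permits spread $12$ as soon as one null is false, and spread $31$ as soon as ten are false.

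The case $M_1=0$ has to be excluded. The proof in the 2010 version of [10] asserts that (A4) is unnecessary there, but Proposition 5 of [3] shows otherwise, as does Theorem 3.2 with $n_1=0$. The failure is slight. If the spread is at most $2/\gamma(1)$, then $b\le2/\{M\gamma(1)\}$, and (3.1) gives $\mathrm{FDR}\le q(1+2/M)$ when $M_1=0$.

## 4. Proofs of the Main Theorems

By (D3) we may condition on the $p$-values of the false nulls, so their entry times are treated as constants. Sums over $i$ run over $\mathcal M_0$. Put
$$F_i(k)=\mathbf P\{X_i\le k\},\qquad v_i(k)=\frac{F_i(k)}{qk},\qquad \lambda=\sum_iF_i,\qquad Y=V-\lambda,\qquad \Phi=\frac{\mathrm{FDR}}q .$$
By (D4′), $v_i\le w_i$ and $\lambda(k)\le qk$. At a real argument $t$, the functions $F_i$, $\lambda$, $V$ and $Y$ are evaluated at $\lfloor t\rfloor$.

### 4.1 Two Lemmas

Fix a *cap* $K\in\{1,\dots,M\}$. Let $S^{-i}$ be the count $S$ with test $i$ omitted. For integers $s\ge0$, define
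$$T_s=\max\{k\le K:S(k)+s\ge k\},\qquad T^i_s=\max\{k\le K:S^{-i}(k)+1+s\ge k\}.$$
Then $T^i_s\ge1$, and $T^i_s$ is independent of $X_i$. For $K=M$ we have $T_0=R$.

The comparison of $T_0^i$ with $T_1$ comes from [11, 5] and also appears in [3, Appendix E]. Those arguments discard the event $\{X_i\le M\}$ and compensate with a factor $1/\{1-F_i(M)\}$. Here the difference between the two indices is estimated instead. Part (c) below is a heterogeneous counterpart of calculations by Finner and Roters [8].

**Lemma 4.1.**

*(a) $T_s\le T^i_s\le T_{s+1}$.*

*(b) If $X_i\le T^i_s$, then $T_s=T^i_s$. If $X_i>T^i_s$ and $s\ge1$, then $T_s=T^i_{s-1}$.*

*(c) $EV(T_1)\le\gamma$ and $qET_1\le\gamma$.*

**Proof.** Part (a) follows from $S\le S^{-i}+1\le S+1$.

If $X_i\le T_s^i$, then $S=S^{-i}+1$ at $k=T^i_s$, so $T_s\ge T^i_s$. If $X_i>T^i_s$, then $S=S^{-i}$ at $k=T_s$, so $T_s\le T^i_{s-1}$. Together with (a), this proves (b).

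In particular $\{X_i\le T_s\}=\{X_i\le T^i_s\}$. Independence then gives, for any function $h$,
$$E[h(T_s)I\{X_i\le T_s\}]=E[h(T^i_s)F_i(T^i_s)]. \tag{4.1}$$
By definition,
$$T_s\le M_1+s+V(T_s). \tag{4.2}$$
Using (4.1), (a) and (4.2) in turn,
$$EV(T_s)=\sum_iEF_i(T^i_s)\le E\lambda(T_{s+1})\le qET_{s+1}\le q\{M_1+s+1+EV(T_{s+1})\}.$$
Since $V\le M$, iteration yields $EV(T_1)\le qET_2\le\sum_{j\ge1}q^j(M_1+1+j)=\gamma$. As $T_1\le T_2$, part (c) follows. ∎

The lemma also holds, with the same proof and cap, for any subfamily of the tests.

**Lemma 4.2.** *For any independent entry times $X_i$ and any $\varepsilon>0$, the variable*
$$G_\varepsilon=\max_{0\le k\le M}\{V(k)-(1+\varepsilon)\lambda(k)\}\ \ge0$$
*satisfies $EG_\varepsilon\le1/(2\varepsilon)$.*

**Proof.** The increments $V(k)-V(k-1)$ are the occupancy numbers of independently placed balls. Such numbers are negatively associated, even when the balls have different distributions [6].

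Theorem 1 of Shao [12] states the following. If $\xi_1,\dots,\xi_M$ are negatively associated, and $\xi^*_1,\dots,\xi_M^*$ are independent with the same marginals, then
$$Ef\Big(\max_k\sum_{j\le k}\xi_j\Big)\le Ef\Big(\max_k\sum_{j\le k}\xi^*_j\Big)$$
for every nondecreasing convex $f$. Taking $f(x)=x_+$, we may suppose that the increments of $V$ are independent, each a sum of independent Bernoulli variables.

On the nonnegative integers, a convex function lies on or above the line through its values at $0$ and $1$. Its mean therefore does not decrease when a Bernoulli variable is replaced by a Poisson variable with the same mean. Since $G_\varepsilon$ is convex in each Bernoulli summand, we can replace them one at a time. This gives
$$EG_\varepsilon\le E\sup_{t\ge0}\{\Pi(t)-(1+\varepsilon)t\},$$
where $\Pi$ is a unit-rate Poisson process.

The right side is the mean stationary workload of an M/D/1 queue with unit service time and load $p=1/(1+\varepsilon)$. By the Pollaczek–Khinchine formula [2, Chapter VIII], it equals $p/\{2(1-p)\}=1/(2\varepsilon)$. ∎

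We have $Y(t)_+\le\varepsilon qt+G_\varepsilon$ for all $t\in[0,M]$. Taking expectations and optimizing over $\varepsilon$, in the manner of Dubins and Schwarz [7], gives
$$EY(T)_+\le\sqrt{2qET},\qquad E\max_{K<k\le M}\frac{Y(k)_+}{qk}\le\sqrt{\frac2{q(K+1)}} \tag{4.3}$$
for every random $T\in[0,M]$ and every integer $0\le K<M$.

### 4.2 Of Theorem 3.1

**Proof.** *Step 1: the first two bounds.* Take $K=M$. By (4.1),
$$\Phi=\sum_iEv_i(T^i_0), \tag{4.4}$$
which is at most $bM_0$. By Lemma 4.1(b),
$$v_i(T^i_0)=v_i(T_1)+I\{X_i\le T^i_1\}\{v_i(T^i_0)-v_i(T^i_1)\}. \tag{4.5}$$
The index $T_1$ is common to all $i$, so $\sum_iv_i(T_1)\le\rho$. Hence
$$\Phi\le\rho+\sum_iE\big[F_i(T^i_1)\{v_i(T^i_0)-v_i(T^i_1)\}\big]. \tag{4.6}$$
The difference in braces is at most $b$, and $\sum_iEF_i(T_1^i)=EV(T_1)\le\gamma$. Thus $\Phi\le\rho+b\gamma$.

*Step 2: the term $b\gamma/2$ in* (A4$^*$). For $1\le k\le l$,
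$$F_i(l)\{v_i(k)-v_i(l)\}=ql\,v_i(l)\{v_i(k)-v_i(l)\}\le\frac{ql\,v_i(k)^2}4\le\frac b4\cdot\frac lk\,F_i(k).$$
On $\{X_i\le T^i_0\}$ we have $T^i_0=R$ and $T^i_1=T_1$. Therefore (4.6) gives
$$\Phi\le\rho+\frac b4\sum_iE\Big[\frac{T_1^i}{T_0^i}I\{X_i\le T_0^i\}\Big]=\rho+\frac b4E[\mathrm{FDP}\cdot T_1]. \tag{4.7}$$
By (4.2) and $\mathrm{FDP}\le1$,
$$E[\mathrm{FDP}\cdot T_1]\le q(M_1+1)\Phi+\gamma\le\gamma(\Phi+1).$$
If $b\gamma/2\le1-\rho$, then $\Phi\le\rho+(1-\rho)(\Phi+1)/2$, which rearranges to $\Phi\le1$.

*Step 3: splitting at a cap.* For the square-root bounds, put
$$K=\min\{M,\lfloor1/(4bq)\rfloor\},\qquad g=\min\{\gamma,1/(4b)\}.$$
Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ and $\Phi_2$ are the contributions of $\{R\le K\}$ and $\{R>K\}$. We shall show that
$$\Phi_1\le\rho\,\mathbf P\{R\le K\}+4b\sqrt{2g},\qquad \Phi_2\le\rho\,\mathbf P\{R>K\}+4b\sqrt{2g}. \tag{4.8}$$
Since $8b\sqrt{2g}\le\min\{12b\sqrt\gamma,6\sqrt b\}$, this proves the rest of (3.1), and with it the remaining cases of (A4$^*$).

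If $K=M$, then $\Phi_2=0$. Otherwise $q(K+1)>1/(4b)$, and $\lambda(k)\le\rho qk$ gives
$$\Phi_2\le\rho\,\mathbf P\{R>K\}+E\Big[\frac{Y(R)_+}{qR}I\{R>K\}\Big].$$
By the first inequality in (4.3) and $qER\le\gamma$, the last term is at most $4b\sqrt{2\gamma}$. By the second inequality, it is at most $\sqrt{8b}$. The smaller of these two bounds is $4b\sqrt{2g}$.

*Step 4: below the cap.* If $K=0$, then $\Phi_1=0$, so let $K\ge1$. From now on $T_s$ and $T^i_s$ refer to the cap $K$, while $R^i$ denotes $T^i_0$ for the cap $M$.

By (4.1), $\Phi_1=\sum_iE[v_i(R^i)I\{R^i\le K\}]$. On $\{R^i\le K\}$ we have $R\le K$ and $R^i=T^i_0$. Hence, by (4.5), which holds for any cap,
$$\Phi_1\le\sum_iE[v_i(T^i_0)I\{R\le K\}]\le\rho\,\mathbf P\{R\le K\}+J,$$
where
$$J=\sum_iE\big[F_i(T^i_1)\{v_i(T^i_0)-v_i(T^i_1)\}_+\big].$$

For $1\le k\le l$, monotonicity of $F_i$ gives $v_i(l)\ge(k/l)v_i(k)$. Using also $1-k/l\le\log(l/k)$,
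$$\begin{aligned}
F_i(l)\{v_i(k)-v_i(l)\}_+&\le bF_i(l)(1-k/l)\\
&\le b\Big\{F_i(l)-F_i(k)+\int_k^lF_i(t)\frac{dt}t\Big\}\\
&=b\Big\{F_i(l)-F_i(k)+\int_0^1[F_i(ul)-F_i(uk)]\frac{du}u\Big\}.
\end{aligned}$$
Consequently
$$J\le b\Big\{D(1)+\int_0^1D(u)\frac{du}u\Big\},\qquad D(u)=\sum_iE[F_i(uT^i_1)-F_i(uT^i_0)]. \tag{4.9}$$

It remains to bound $D(u)$ by a fluctuation of $V$. Let $0<u\le1$. By Lemma 4.1, the events $\{X_i\le uT_1\}$ and $\{X_i\le uT_1^i\}$ coincide, so
$$EV(uT_1)=\sum_iEF_i(uT^i_1).$$
By Lemma 4.1(b) and independence,
$$E\lambda(uT_1)=\sum_iE\big[F_i(T^i_1)F_i(uT^i_1)+\{1-F_i(T^i_1)\}F_i(uT^i_0)\big].$$
Subtracting gives the identity
$$EY(uT_1)=\sum_iE\big[\{1-F_i(T^i_1)\}\{F_i(uT^i_1)-F_i(uT^i_0)\}\big]. \tag{4.10}$$
The second factor is nonnegative, and $F_i(T^i_1)\le bqK\le1/4$. Also $qET_1\le\min(\gamma,qK)\le g$. Hence (4.3) and (4.10) yield
$$D(u)\le\tfrac43EY(uT_1)\le\tfrac43\sqrt{2gu}.$$
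Substituting in (4.9), we get $J\le\frac43b\sqrt{2g}\,(1+2)=4b\sqrt{2g}$. This proves (4.8) and the theorem. ∎

### 4.3 Of Theorem 3.2

One family of examples serves for both remaining theorems. Take integers $n\ge1$, $t\ge2$ and $M_1\ge0$, and let $M=M_1+(t+1)n$. Take $x>y\ge0$ such that
$$nx+(M_1+tn)y=1,\qquad \Delta:=\frac x2\Big(1-\frac1t\Big)-y\ge0,\qquad qMx<2. \tag{4.11}$$
Assign the shares as follows.

| Tests | Share at $k=1$ | Share at $k\ge2$ |
|---|---|---|
| $n$ heavy true nulls | $x$ | $x/2$ |
| $tn$ light true nulls | $y$ | $y+x/(2t)$ |
| $M_1$ false nulls | $y$ | $y$ |

The shares lie in $[y,x]$ and sum to one. The thresholds $qkw_m(k)$ are nondecreasing in $k$ and less than one. Let the null $p$-values be independent and uniform. Let $d$ of the false nulls enter at time $\ell=M_1+2$, and let the others never enter.

To meet (A2) strictly, replace $w_m(k)$ by $(1-\epsilon)w_m(k)+\epsilon/M$, which still lies in $[y,x]$. Linear interpolation of $A_m(qk/M)=a_m(k)$ and $A_m(1)=1$ then gives a size function. The entry times of the false nulls are realized by the constant $p$-values $a_m(\ell)$ and $1$. The FDR is a polynomial in $\epsilon$, so it suffices to compute it at $\epsilon=0$ with these entry times.

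Fix a heavy null $i$ and a light null $j$. Let $S'$ and $V'$ be the counts with both omitted, and put
$$U_s=\max\{k\le M:S'(k)+s\ge k\},\qquad Q=qE[U_2I\{U_1=1\}].$$
Note that $U_2\ge2$. By Lemma 4.1(b), applied to the family without $i$, the index $R^i$ equals $U_2$ if $X_j\le U_2$ and equals $U_1$ otherwise. The same holds with $i$ and $j$ exchanged. Hence
$$\mathbf P\{R^i=1\}-\mathbf P\{R^j=1\}=E\big[I\{U_1=1\}\{a_i(U_2)-a_j(U_2)\}\big]=\Delta Q.$$
Between $k=1$ and $k=2$, a total share $nx/2$ passes from the heavy nulls to the light nulls. So (4.4) gives the exact formula
$$\Phi=1-M_1y+\frac{nx}2\,\Delta Q. \tag{4.12}$$

**Lemma 4.3.**

*(a) If $d=M_1$, then $Q\ge L(1-\gamma)$.*

*(b) If $q\le1/4$, then $Q\ge\psi(L)/198$ for some $d\in\{0,\dots,M_1\}$.*

**Proof.** (a) Here $U_2\ge\ell$ always, and $q\ell=L$. If $U_1\ge2$, then $V'(U_1)\ge1$, whether $U_1<\ell$ or $U_1\ge\ell$. Lemma 4.1(c) therefore gives $\mathbf P\{U_1\ge2\}\le\gamma$.

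(b) Let $B$ be the event that $V'(k)\le k-2$ for all $2\le k\le M$. Apply Lemma 4.1(c) to the true nulls other than $i$ and $j$, with no false nulls present. Off $B$, that family has $T_1\ge2$ and hence $V'(T_1)\ge1$. So $\mathbf P(B^c)\le\gamma(0)\le7/9$.

Put
$$Z=\max_{\ell\le k\le M}\{V'(k)-k\}=V'(\ell)-\ell+\max_{\ell\le k\le M}\{V'(k)-V'(\ell)-(k-\ell)\}.$$
The shares are constant for $k\ge2$, so $E\{V'(k)-V'(\ell)\}\le(k-\ell)/4$. Lemma 4.2 with $\varepsilon=3$, applied to the entries after time $\ell$, bounds the mean of the last maximum by $1/6$. Also $\operatorname{Var}V'(\ell)\le L$. With $z_0=EV'(\ell)-\ell$, we obtain
$$E|Z-z_0|\le\sqrt L+1/6.$$

By Markov's inequality, the event $B\cap\{|Z-z_0|\le9\sqrt L+3/2\}$ has probability at least $1/9$. On it, $Z$ takes at most $18\sqrt L+4$ values. Thus some integer $z$ satisfies
$$\mathbf P(B\cap\{Z=z\})\ge\frac1{9(18\sqrt L+4)}\ge\frac1{198\max(1,\sqrt L)}.$$

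On $B$ we have $-\ell\le Z\le-2$, so $d=-2-z$ lies in $\{0,\dots,M_1\}$. With this $d$, on $B\cap\{Z=z\}$ we have $S'(k)\le k-2$ for all $k\ge2$, with equality for some $k\ge\ell$. On that event $U_1=1$ and $U_2\ge\ell$, and the claim follows. ∎

**Proof of the theorem.** The upper bound is (3.1). For the lower bound, take
$$t=2,\qquad y=0,\qquad n=\lceil1/\beta\rceil,\qquad x=1/n,\qquad M_1=\min\{n_1,\lfloor n/q\rfloor\}.$$
Then $\Delta=1/(4n)$ and $qMx\le1+3q<2$. So (4.11) holds, and all shares are at most $\beta$. By (2.2),
$$L\ge\min\{q(n_1+2),n\}\ge\tfrac12\min\{\gamma(n_1),1/\beta\},$$
whence $\beta\psi(L)\ge\Psi/2$. Since $n\le2/\beta$, formula (4.12) and Lemma 4.3(b) give
$$\Phi-1=\frac Q{8n}\ge\frac{\beta\psi(L)}{16\cdot198}\ge\frac{\Psi}{6336}.\qquad∎$$

### 4.4 Of Theorem 3.3

**Proof.** Here $M_1=n_1$.

(i) If the spread is at most $r$, every share is at least $b/r$. Therefore
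$$1-\rho\ge n_1b/r, \tag{4.13}$$
and (A4$^*$) holds whenever $r\le\max\{2n_1/\gamma,\ n_1/(12\sqrt\gamma)\}$.

(ii) For $q\le1/4$, (2.2) gives $qn_1\le L\le\gamma\le6qn_1$. The lower bound thus follows from (i).

For the upper bound, use the family of Section 4.3 with $n=n_1$ and $x=ry$. Its spread is $r$. We have $nx=r/(r+t+1)$ and $qMx<q(t+2)$, and (4.12) becomes
$$\frac{\Phi-1}y=-n_1+\frac r{2(r+t+1)}\Big\{\frac r2\Big(1-\frac1t\Big)-1\Big\}Q. \tag{4.14}$$
Take $t=2$ and $r>6336\,n_1/\psi(L)$. Since $\psi(L)\le n_1$, we have $r\ge8$. So (4.11) holds, and the right side of (4.14) is at least $-n_1+rQ/32$. This is positive for the $d$ of Lemma 4.3(b). Hence
$$r^*(q,n_1)\le6336\,n_1/\psi(L)\le6336\max\{1/q,\sqrt{n_1/q}\}.$$

(iii) If $\gamma\to0$, then $q\to0$ and $L\sim\gamma$.

We first bound $r^*$ from below, using the cap $M$. By (4.2), if $V(T_1)=j\ge1$, then at least $j$ true nulls have entered by time $\min(M,n_1+1+j)$. The expected number entered by then is at most $q(n_1+1+j)\le Lj$. A union bound over sets of $j$ true nulls gives
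$$\mathbf P\{V(T_1)=j\}\le(Lj)^j/j!\le(eL)^j.$$
For $eL<1$, it follows that $E\{V(T_1)-1\}_+\le\eta:=(eL)^2/(1-eL)^2$.

Since $T_1\le n_1+2+\{V(T_1)-1\}_+$, inequality (4.7) yields
$$\Phi\le\rho+\frac b4(L\Phi+\eta).$$
Suppose that the spread is at most $4n_1/(L+\eta)$ and that $\Phi>1$. Then (4.13) gives
$$\Phi\le\rho+\frac b4(L+\eta)\Phi\le\rho+(1-\rho)\Phi,$$
which is impossible because $\rho>0$. Therefore
$$r^*(q,n_1)\ge\frac{4n_1}{L+\eta}=\{4-o(1)\}\frac{n_1}\gamma.$$

Conversely, fix $C>4$, and then an integer $t\ge2$ with $C(1-1/t)>4$. Take $r=Cn_1/L$, which tends to infinity, and $d=n_1$. Condition (4.11) holds for small $\gamma$. By (4.14) and Lemma 4.3(a),
$$\frac{\Phi-1}{n_1y}\ge-1+\frac C4\Big(1-\frac1t\Big)+o(1),$$
which is eventually positive. So $r^*(q,n_1)\le Cn_1/L$ for small $\gamma$, and the first assertion follows.

For $n_1\le3$, this shows that $qr^*(q,n_1)\to4n_1/(n_1+2)$. The least of these limits is $4/3$, at $n_1=1$. For all $n_1\ge4$, part (i) and (2.2) give
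$$qr^*(q,n_1)\ge\frac{2n_1(1-q)^2}{n_1+2}\ge\frac43(1-q)^2.$$
This proves the second assertion. ∎

## 5. Representations in Terms of Weights and Compound $P$-Values

The proof of Theorem 3.1 uses the tests only through their entry times. Besides independence, it needs only $\sum_iF_i(k)\le\rho qk$ with $\rho\le1$, and $F_i(k)\le bqk$. Three applications follow.

*Nearly constant weights.* In Step 1, we may replace $v_i$ by $w_i$ after (4.4). This gives
$$\mathrm{FDR}\le q(\rho+\omega\gamma),\qquad \omega=\max_{i\in\mathcal M_0}\max_{k\le l}\{w_i(k)-w_i(l)\}.$$
For constant weights $\omega=0$. We then recover the bound $qM_0/M$ of Benjamini and Hochberg [4] and its weighted form in [9].

*Strong control for any size function.* Suppose that all weights $Mw_m(k)$ are at most $W$. Divide every threshold $a_m(k)$ by
$$1+\frac{12W\sqrt{\gamma(M)}}M. \tag{5.1}$$
This divides $\rho$ and $b$ by the same number. By (3.1), the resulting step-up rule has $\mathrm{FDR}\le q$ for every configuration of true and false nulls, including $M_1=0$.

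For $q\le1/2$, the divisor (5.1) is $1+O(W\sqrt{q/M})$, so it tends to one when the weights are bounded. The step-up correction in [11, Theorem 4.1] is $1+a_m(M)$, whose average over $m$ is $1+q$ for every $M$.

*Compound $p$-values.* Following Armstrong [1] and [3], suppose that (D3) holds and that
$$\sum_{i\in\mathcal M_0}\mathbf P\{P_i\le u\}\le Mu\quad\text{for all }u.$$
Apply the Benjamini–Hochberg rule. Then (3.1) holds with $\rho=1$ and
$$b=\max_{i\in\mathcal M_0}\max_k\frac{\mathbf P\{P_i\le qk/M\}}{qk}.$$
The bound $q(1+6\sqrt b)$ is below $1.93q$ once $b\le1/42$, and it tends to $q$ as $b\to0$. If $\mathbf P\{P_i\le u\}\le Wu$ for each true null, the relative excess is $O(W\psi(\gamma)/M)$. Under the same assumption, the bound in [3, Appendix E], which also follows from [5], is $q/(1-qW)$ for $qW<1$ and does not improve with $M$.

## 6. Towards the Use of Optimal MDFs

The purpose of a class of MDFs is to allow a search for a powerful member. Power-optimal size functions can give some tests very small weights [11], so their spread may be large. Theorem 3.1 still applies in two common situations.

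First, suppose the hypotheses form groups of a common size $n$, and tests in the same group have the same $A_m$. Then $b\le1/n$. If each group contains at least $d$ false nulls, then $1-\rho\ge d/n$. Hence *every* such size function gives $\mathrm{FDR}\le q$ as soon as
$$d\ge\min\{\gamma/2,\ 12\sqrt\gamma\}.$$
At $q=0.05$ with $100$ false nulls, three per group suffice, however large the groups are.

Second, suppose that each null is false with probability $\mu/M$, independently of the others, and that (D3) and (D4′) hold given the configuration. Assume only that the weights are at most $W$. Let $\theta_k=\sum_{m\in\mathcal M_1}w_m(k)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$E\exp\{s(\mu/M-\theta_k)\}\le\exp\{s^2\mu W/(2M^2)\},\qquad s>0.$$
Summing over $k$, applying Jensen's inequality and optimizing over $s$, we get
$$E\max_k(\mu/M-\theta_k)\le\sqrt{2\mu W\log M}\big/M.$$
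Averaging (3.1), and using the concavity of $\sqrt{\gamma(\cdot)}$, we obtain
$$\mathrm{FDR}\le q\Big\{1-\frac{\mu-\sqrt{2\mu W\log M}-12W\sqrt{\gamma(\mu)}}M\Big\}.$$
For $q\le1/2$ and $M\ge2$, the uncorrected rule therefore has level $q$ once the expected number $\mu$ of false nulls exceeds an absolute constant times $W\log M+qW^2$. Roquain and van de Wiel [11, Theorem 4.3 and Proposition 8.4] also bounded the FDR of the uncorrected rule in this model. They deduced asymptotic control for a fixed fraction of false nulls, under regularity conditions on the alternatives. The conclusion here holds in finite samples, permits sparse signals, and assumes nothing about the distributions under the alternatives.

Two questions remain open here. The constants $12$ and $6$ in (3.1) have not been optimized, and when one test holds a large part of the total size, (3.1) need not improve on the constant $1.93$ of [3]. Also, the leave-one-out identities rely on (D3), and we do not know how far the rates of Theorem 3.2 persist when the true nulls are dependent.
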